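\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Sums of Two Uniform Random Variables, Extremal Copulas and Diophantine Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the possible laws of $U+V$, where $U$ and $V$ are uniform on the unit interval and their copula is arbitrary. For a bounded centred random variable $W$, we show that whether $1+\varepsilon W$ is such a sum for all small $\varepsilon$ depends on how closely $W$ concentrates on arithmetic progressions. We determine the critical rate up to a logarithmic factor, and for finitely many atoms we give an exact discrepancy criterion. In particular, the possible laws with $k\geq 2$ atoms form a nowhere dense set, which has positive measure precisely when $k\geq 4$. As an application, we obtain polynomials $\varphi$ of degree eight for which every copula maximizing the integral of $\varphi(x+y)$ lives on four lines and has a density of unbounded variation there.
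\end{abstract}

\section{Introduction}

When only the marginal distributions of two risks are known, a bound for their sum has to hold for every copula. The basic case is that of two random variables $U,V$ which are uniform on $[0,1]$. One wants to know the value and the maximizers of
\begin{equation}\label{max}
 m(\varphi)=\max_{C}\int_{[0,1]^2}\varphi(x+y)\,dC(x,y),
\end{equation}
where $\varphi$ is continuous and $C$ runs through all copulas. The dual question is which laws are \emph{attainable}, that is, occur as the law of $U+V$. Problem \eqref{max} also arises in number theory, where it gives the extremal limits of averages along two uniformly distributed sequences; see Fialov\'a and Strauch \cite{fial}.

Hofer and Iac\`o \cite{hi} approximate such maxima by linear assignment problems, whose solutions are shuffles of $M$. For $\varphi(s)=\sin(\pi s)$ they conjectured that a shuffle with two pieces is optimal. Iac\`o, Thonhauser and Tichy \cite{itt}, building on Uckelmann \cite{uck}, confirmed this shape with a slightly different break point. Their result covers functions which are first concave and then convex. One might therefore hope for a finite description of a maximizer whenever $\varphi$ is a polynomial.

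The attainable laws were investigated by Mao, Wang and Wang \cite{mww}. For $n\geq3$ uniform summands they prove that a law occurs if and only if it is dominated by the law of $nU$ in convex order. In particular, every sufficiently concentrated law with the correct mean occurs. For two summands this is false. They give partial results, among them criteria for unimodal, two-point and equidistant three-point laws, and leave the general case open. Chaudhary and Khandelwal \cite{ck} recently characterized the attainable laws by joint tail bounds, and they also study lattice laws, bounded densities and three-point laws.

We consider concentrated laws, for which the convex order gives no restriction, and show that the remaining obstruction is Diophantine. Let $W$ be bounded with mean zero, let $W'$ be an independent copy and put
\begin{equation}\label{sigma}
 \sigma(\xi)=\E\,\bigl|e^{i\xi W}-e^{i\xi W'}\bigr|.
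\end{equation}
This number is small when $W$ lies close to a progression of step $2\pi/\xi$. We prove that $1+\varepsilon W$ is attainable for all small $\varepsilon$ if $\sigma(\xi)\geq c(\log\xi)^4/\xi$ for large $\xi$, and that the rate $1/\xi$ is critical. No density is required. For example, the centred uniform law on $\{0,1,\sqrt2,\sqrt3\}$ works for every small $\varepsilon$, whereas the one on $\{0,1,\sqrt2\}$ works for at most countably many. In the first case no shuffle produces the law, apart from countably many $\varepsilon$. It follows that the finite description hoped for above does not exist.

Several ideas come from elsewhere. Bounded flows are obtained from discrepancy estimates in the work of Laczkovich \cite{lac1,lac2} and of Marks and Unger \cite{mu} on circle squaring. Related Diophantine results for cut-and-project sets are due to Haynes, Kelly and Weiss \cite{hkw}. Our entropy argument is in the spirit of \cite{imr}, and we split a centred law into two-point laws as in Skorokhod's embedding. The negative statements about at most three atoms follow quickly from theorems of Kesten \cite{kes} and Oren \cite{oren}. The main contribution is the construction of copulas up to the critical rate.

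The next section contains this construction, the general criterion and the exact criterion for finitely many atoms. In the third section we draw consequences for uniform distribution theory and risk aggregation.

\section{Main Results}

We identify a copula with a probability measure on $[0,1]^2$ with uniform marginals. It is a \emph{shuffle of $M$} if it is the law of $(U,T(U))$, where $T$ is affine with slope $\pm1$ on each of finitely many intervals and is a bijection of $[0,1]$ up to finitely many points.

Throughout, $W$ is a bounded, non-constant random variable with mean zero and law $\mu$. We write $\rho$ for the law of $W-W'$ and $\hat\nu(\xi)=\int e^{i\xi x}d\nu(x)$. Further, $\{x\}$ is the fractional part of $x$ and $\|x\|$ is its distance to $\Z$.

\begin{definition}[Eventual attainability]
Let $\Lambda(W)$ be the set of all $L>0$ for which the law of $1+W/L$ is attainable. We call $W$ \emph{eventually attainable} if $\Lambda(W)$ contains a half-line.
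\end{definition}

The substitution $x=L(1-V)$, $x+w=LU$ shows that $L\in\Lambda(W)$ if and only if there is a non-negative measure on pairs $(x,w)$ such that
\begin{equation}\label{marg}
 x \text{ and } x+w \text{ have image } \one_{[0,L]}\,dx,\qquad w \text{ has image } L\mu .
\end{equation}
Placing two such measures side by side, we see that $\Lambda(W)$ is closed under addition. It is also a closed subset of $]0,\infty[$, since the copulas form a weakly compact set. By Steinhaus' theorem the sum of two sets of positive measure contains an interval. Hence \emph{either $W$ is eventually attainable or $\Lambda(W)$ is a null set}. This alternative is unaffected by rescaling $W$.

For bounded Borel functions $g(x)$ and $F(x,z)$, a finite measure $\nu$ and $d>0$ we put
\begin{gather*}
 \nu*g(x)=\int g(x-t)\,d\nu(t),\qquad b_d(x)=\{x/d\}-\tfrac12,\\
 \dv F(x)=\int\bigl(F(x,z)-F(x-z,z)\bigr)\,d\rho(z).
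\end{gather*}
The first step reduces our problem to a linear equation with no positivity constraint.

\begin{proposition}\label{flow}
Let $|W|\leq1$. Assume that there are $d_0>0$, a Borel set $\Delta\subseteq[d_0,2]$ with $\rho(\Delta)>0$ and a bounded Borel function $(d,x,z)\mapsto F_d(x,z)$, which is $d$-periodic in $x$, such that for every $d\in\Delta$
\begin{equation}\label{coh}
 b_d-\mu*b_d=\dv F_d\quad\text{almost everywhere.}
\end{equation}
Then $W$ is eventually attainable.
\end{proposition}

\begin{proof}
We cover $[0,L]$ by random exchanges of two intervals, leaving one short gap. The gap is filled by a signed measure, whose negative part is absorbed after averaging. Identities between functions are meant almost everywhere.

\emph{Step 1: Filling a gap.} For every interval $J=[a,a'[$ of length at most $4$ we construct a function $h_J(x,w)$, $|w|\leq 1$, with
\begin{equation}\label{gap}
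\begin{gathered}
 \int h_J(x,w)\,d\mu(w)=\one_J(x),\qquad \int h_J(y-w,w)\,d\mu(w)=\one_J(y),\\
 \int h_J(x,w)\,dx=a'-a .
\end{gathered}
\end{equation}
It will be Borel in $(a,a',x,w)$, bounded uniformly in $J$, and zero for $x\notin[a-3,a+6]$.

Subtracting a function of $(d,z)$, we may assume that $F_d(\cdot,z)$ has mean zero over a period. Put $f=\one_J-\mu*\one_J$ and
\[
 G_d(x,z)=\one_{[a,a+d[}(x)\bigl(F_d(x-a',z)-F_d(x-a,z)\bigr),\qquad e_d=f-\dv G_d .
\]
Then $\int G_d(x,z)\,dx=0$, and $e_d$ is uniformly bounded and vanishes outside $[a-2,a+5]$. From \eqref{coh} and
\begin{equation}\label{per}
 \sum_{n\in\Z}\one_J(x+nd)=\frac{a'-a}{d}+b_d(x-a')-b_d(x-a)
\end{equation}
we get $\sum_{n\in\Z}e_d(x+nd)=0$. Consequently
\[
 R_d(x)=\one_{[a-2,a+5]}(x)\sum_{n\geq0}e_d(x-nd)
\]
satisfies $e_d(x)=R_d(x)-R_d(x-d)$, and it is uniformly bounded because $d\geq d_0$. We have $\int xf(x)\,dx=0$ since $\E W=0$, and $\int x\dv G_d(x)\,dx=0$ since $\int G_d\,dx=0$. Therefore $d\int R_d\,dx=-\int xe_d\,dx=0$. It follows that
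\[
 G(x,z)=\frac{1}{\rho(\Delta)}\left(\int_\Delta G_t(x,z)\,d\rho(t)+\one_\Delta(z)R_z(x)\right)
\]
satisfies $\dv G=f$ and $\int G(x,z)\,dx=0$. Now define
\[
 h_J(x,w)=\one_J(x)+\int\bigl(G(x+w,w'-w)-G(x+w',w-w')\bigr)\,d\mu(w').
\]
The integrand is antisymmetric in $(w,w')$, which gives the first identity in \eqref{gap}. The left side of the second one equals $\mu*\one_J+\dv G=\one_J$. The third follows from $\int G\,dx=0$.

\emph{Step 2: Random blocks.} Assume for now that $\mu(\{0\})=0$. Let $p_\pm=\PP(\pm W>0)$. Let $A$ and $B$ be independent, with the laws of $W$ given $W>0$ and of $-W$ given $W<0$. A \emph{block} moves $[0,B[$ by $w=A$ and $[B,A+B[$ by $w=-B$. This defines a measure on pairs $(x,w)$ under which both $x$ and $x+w$ have Lebesgue measure on $[0,A+B[$ as image. Its expectation has the following density with respect to $dx\,d\mu(w)$:
\[
 g_0(x,w)=\begin{cases}g_+(x),&w>0,\\ g_-(x+w),&w<0,\end{cases}
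\]
where $g_+(x)=\PP(0\leq x<B)/p_+$ and $g_-(x)=\PP(0\leq x<A)/p_-$. Since $p_+\E A=p_-\E B$, both $g_+$ and $g_-$ have integral $\ell=\E(A+B)$.

Let $L$ be large. Lay independent blocks side by side, with starting points $0=S_0<S_1<\dots$, and let $\Theta$ be uniform on $[L/3,2L/3]$ and independent of them. Keep the blocks with $S_n<\Theta-2$. They cover an interval $[0,a[$ with $\Theta-2\leq a<\Theta$. Each block is independent of its starting point and of $\Theta$, so the expected measure has density
\[
 g_1(x,w)=\sum_{n\geq0}\E\bigl[\one_{\{S_n<\Theta-2\}}\,g_0(x-S_n,w)\bigr].
\]
Repeat this with new blocks and with $L-\Theta$ in place of $\Theta$, and apply the reflection $(x,w)\mapsto(L-x-w,w)$. The reflected blocks cover $]a',L]$ with $\Theta<a'\leq\Theta+2$, and their expected measure has density $g_2(x,w)=g_1(L-x-w,w)$.

With $J=[a,a'[$ put
\[
 g=g_1+g_2+\E h_J .
\]
By \eqref{gap}, under $g\,dx\,d\mu$ both $x$ and $x+w$ have image $\one_{[0,L]}dx$. Moreover $\int g(x,w)\,dx$ does not depend on $w$, so it equals $L$. Thus \eqref{marg} holds once we know that $g\geq0$.

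\emph{Step 3: Positivity.} We claim that
\begin{equation}\label{ren}
 \sum_{n\geq0}\E\,g_\pm(x-S_n)\to1\qquad(x\to\infty).
\end{equation}
The functions $g_\pm$ are monotone on $[0,2]$ and vanish elsewhere. If $A+B$ is non-arithmetic, then \eqref{ren} is the key renewal theorem \cite[Section XI.1]{fel}.

Suppose that $A+B$ is arithmetic with span $h$. Then $\rho$ is concentrated on $h\Z$, so there is some $d\in\Delta\cap h\Z$. Integrate \eqref{coh} against $e^{2\pi ix/h}$ over a period. The right side gives zero, and the corresponding Fourier coefficient of $b_d$ is non-zero. Hence $\hat\mu(2\pi/h)=1$, that is, $W\in h\Z$. So $g_\pm$ are constant on each $[nh,(n+1)h[$, and the arithmetic renewal theorem gives \e{}qref{ren}.

Since $g_0(x-S_n,w)=0$ unless $S_n\leq x$, we obtain
\[
 g_1(x,w)+g_2(x,w)\geq(1-o(1))\bigl(\PP(\Theta>x+2)+\PP(\Theta<x-3)\bigr)=1-o(1)
\]
as $L\to\infty$, uniformly for $x\in[L/4,3L/4]$ and $0<|w|\leq1$. On the other hand, $h_J$ is uniformly bounded and vanishes for $|x-\Theta|>6$. Hence $\E h_J=O(1/L)$, and for large $L$ it vanishes when $x\notin[L/4,3L/4]$. So $g\geq0$ for all large $L$.

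Finally, let $\mu(\{0\})=p>0$. Lay the blocks for the law $\mu'$ of $W$ given $W\neq0$, and put $w=0$ on the gap. This realizes a law $(1-\eta)\mu'+\eta\delta_0$ with $\eta\leq4/L$. For $L\geq4/p$, a mixture with the measure on which $w=0$ throughout realizes $\mu$.
\end{proof}

To solve \eqref{coh} we smooth the sawtooth function by convolutions. We say that a probability measure $\nu$ on $\R$ has \emph{cost at most $K$} if
\[
 \nu-\delta_0=\int(\delta_z-\delta_0)*\kappa_z\,d\rho(z)
\]
for a Borel family of non-negative measures $\kappa_z$, each of mass at most $K$. In this case
\begin{equation}\label{cost}
 g-\nu*g=\dv F,\qquad F(\cdot,z)=\kappa_z*g,\qquad \sup|F|\leq K\sup|g| .
\end{equation}
Convex combinations preserve a cost bound. Costs add under convolution, because $\nu*\nu'-\delta_0=(\nu-\delta_0)*\nu'+(\nu'-\delta_0)$.

\begin{lemma}\label{smooth}
Let $|W|\leq1$ and $Q\geq2$, and let $N$ be a positive integer with $\sigma(\xi)\geq12/N$ for $1\leq\xi\leq Q$. Then there is a probability measure $\nu$ of cost $O(N\log(QN))$ with $|\hat\nu(\xi)|\leq1/2$ for $1\leq\xi\leq Q$. The implied constant is absolute.
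\end{lemma}

\begin{proof}
We first treat one frequency $\xi\in[1,Q]$. Put $E=\{z:\sin\xi z\geq0\}$. The probability measure $\tau=\delta_0+\int_E(\delta_z-\delta_0)\,d\rho(z)$ has cost at most one. For $z\in E$ the numbers $e^{i\xi z}-1$ lie in one closed quadrant. Since $\rho$ is symmetric,
\[
 |\hat\tau(\xi)-1|\geq\frac1{\sqrt2}\int_E|e^{i\xi z}-1|\,d\rho(z)\geq\frac{\sigma(\xi)}{2\sqrt2}\geq\frac4N .
\]
Therefore $\eta_\xi=N^{-1}\sum_{n=0}^{N-1}\tau^{*n}$ satisfies $|\hat\eta_\xi(\xi)|\leq1/2$. It has cost at most $N$ and is supported in $[-2N,2N]$.

Now start from $\nu_0=\delta_0$. As long as $|\hat\nu_n(\xi)|>1/2$ for some $\xi\in[1,Q]$, put $\nu_{n+1}=\nu_n*\eta_\xi$ for such a $\xi$. It suffices to show that this stops after $O(\log(QN))$ steps.

Let $f_n$ be the convolution of $\nu_n$ with the uniform density on $[-1/Q,1/Q]$, and let $\Ent f=-\int f\log f$. At the chosen frequency we have $|\hat f_n(\xi)|\geq(\sin1)/2\geq2/5$. By Pinsker's inequality,
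\begin{align*}
 \Ent f_{n+1}-\Ent f_n&=\iint f_n(x-z)\log\frac{f_n(x-z)}{f_{n+1}(x)}\,dx\,d\eta_\xi(z)\\
 &\geq\frac12\int\|f_n(\cdot-z)-f_{n+1}\|_{L^1}^2\,d\eta_\xi(z)\\
 &\geq\frac12|\hat f_n(\xi)|^2\int|e^{i\xi z}-\hat\eta_\xi(\xi)|^2\,d\eta_\xi(z)
 \geq\frac12\cdot\frac4{25}\cdot\frac34=\frac3{50}.
\end{align*}
But $\Ent f_0=\log(2/Q)$, while the length of the support gives $\Ent f_n\leq\log(4nN+2)$. Thus $3n/50\leq\log(Q(2nN+1))$, and so $n=O(\log(QN))$.
\end{proof}

We come to the main result. For $t\in\R$ let $\mu_t$ be the probability measure proportional to $e^{tw}d\mu(w)$, and let $W_t$ be a random variable with law $\mu_t$, minus its mean.

\begin{theorem}\label{main1}
Let $W$ be bounded and non-constant with mean zero, and let $\sigma$ be as in \eqref{sigma}.
\begin{enumerate}
\item[(a)] If $\xi\sigma(\xi)\geq c(\log\xi)^4$ for some $c>0$ and all large $\xi$, then $W$ is eventually attainable.
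\item[(b)] If $W$ is eventually attainable, then $\xi\sigma(\xi)\geq c\,|1-\hat\mu(\xi)|$ for some $c>0$ and all $\xi\geq1$.
\item[(c)] If $\liminf_{\xi\to\infty}\xi\sigma(\xi)=0$, then $\Lambda(W_t)$ is a null set for almost every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume $|W|\leq1$. The function $\sigma$ is continuous. It has no positive zero, since all integer multiples of a zero are zeros. For $j\geq1$ we can therefore apply Lemma \ref{smooth} with $Q=2^j$ and $N=O(2^j/j^4)$. Let $\lambda_j$ be the $2j$-th convolution power of the resulting measure. It has cost $O(2^j/j^2)$, and $|\hat\lambda_j|\leq4^{-j}$ on $[1,2^j]$.

Choose $d_0>0$ such that $\Delta=[d_0,2]$ has positive $\rho$-measure. Koksma's inequality and the Erd\H{o}s--Tur\'an inequality \cite[Chapter 2]{kn} give, for every probability measure $\nu$ and every integer $n\geq0$,
\[
 \sup|\nu*b_d|=O\Bigl(\frac1{n+1}+\sum_{q=1}^n\frac{|\hat\nu(2\pi q/d)|}{q}\Bigr).
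\]
With $n=\lfloor2^jd/(2\pi)\rfloor$ we get $\sup|\lambda_j*b_d|=O(2^{-j})$, uniformly in $d\in\Delta$. The same bound then holds for $b_{d,j}=\lambda_1*\dots*\lambda_j*b_d$, where $b_{d,0}=b_d$. Hence, by \eqref{cost},
\[
 b_d=\sum_{j\geq1}\bigl(b_{d,j-1}-\lambda_j*b_{d,j-1}\bigr)=\dv\widetilde F_d .
\]
Here $\widetilde F_d$ is a series of jointly Borel functions, $d$-periodic in $x$, whose $j$-th term is uniformly $O(j^{-2})$. Proposition \ref{flow} applies with $F_d=\widetilde F_d-\mu*\widetilde F_d$, the convolution being taken in $x$.

(b) Let $X$ and $X+W$ be uniform on $[0,L]$, and put $\chi=\E e^{i\xi X}$. Then
\[
 |\chi|\,|1-\hat\mu(\xi)|=\bigl|\E\,e^{i\xi X}\bigl(e^{i\xi W}-\hat\mu(\xi)\bigr)\bigr|\leq\sigma(\xi),
 \qquad|\chi|=\frac{2|\sin(L\xi/2)|}{L\xi}.
\]
If $[L_0,\infty[\,\subseteq\Lambda(W)$ and $\xi\geq1$, choose $L\in[L_0,L_0+2\pi]$ with $|\sin(L\xi/2)|=1$.

(c) Let $\xi_n\to\infty$ with $\xi_n\sigma(\xi_n)\to0$, and let $a(t)$ be the mean of $\mu_t$. The density $d\mu_t/d\mu$ is bounded. So the quantity \eqref{sigma} for $W_t$ is $O(\sigma)$, and $\hat\mu_t-\hat\mu=O(\sigma)$. If $W_t$ is eventually attainable, then (b) yields $e^{-i\xi_na(t)}\hat\mu(\xi_n)\to1$.

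Let $E$ be a bounded Borel set of numbers $a$ with $e^{-i\xi_na}\hat\mu(\xi_n)\to1$. By dominated convergence its measure is $\lim_n\hat\mu(\xi_n)\int_Ee^{-i\xi_na}da$, which is zero by the Riemann--Lebesgue lemma. Since $a(t)$ has a continuous positive derivative, the claim follows.
\end{proof}

If the hypothesis of (a) holds for $W$, then it holds for every $W_t$. So (a) and (c) locate the threshold up to the logarithmic factor. This factor cannot be replaced by a constant, as the example at the end of this section shows. The term $|1-\hat\mu(\xi)|$ in (b) cannot be dropped either, since by the last paragraph of the proof of Proposition \ref{flow} an atom at zero always suffices.

For finitely many atoms there is an exact criterion. It involves only the positions of the atoms and not their probabilities. For a finite set $E\subset\Z^r$, let $|\partial E|$ be the number of nearest-neighbour edges between $E$ and its complement.

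\begin{theorem}\label{main2}
Let $W$ have mean zero and support $\{w_1<\dots<w_k\}$, where $k\geq3$. Put
\[
 d=w_2-w_1,\qquad\alpha=\Bigl(\frac{w_3-w_1}d,\dots,\frac{w_k-w_1}d\Bigr),\qquad\gamma=\Bigl\{\frac{w_1}d\Bigr\}.
\]
Then $W$ is eventually attainable if and only if there is a constant $K$ such that
\begin{equation}\label{disc}
 \bigl|\#\{n\in E:\{t+n\cdot\alpha\}<\gamma\}-\gamma\,\#E\bigr|\leq K|\partial E|
\end{equation}
for all $t\in\R$ and all finite $E\subset\Z^{k-2}$.
\end{theorem}

\begin{proof}
We may assume $|W|\leq1$. Put $r=k-2$ and
\[
 s(t)=\one_{[0,\gamma[}(\{t\})-\gamma=b_1(t-\gamma)-b_1(t).
\]
Let $\mathcal B$ be the space of functions $\sum_{j=1}^r\bigl(F_j(t)-F_j(t-\alpha_j)\bigr)$ with $F_j\in L^\infty(\R/\Z)$. It is translation invariant, and it contains $g(\cdot-w_i/d)-g(\cdot-w_1/d)$ for all $i$ and all $g\in L^\infty(\R/\Z)$. We show that both conditions in the theorem are equivalent to $s\in\mathcal B$.

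Let $s\in\mathcal B$. In the variable $t=x/d$, the function $b_d-\mu*b_d$ differs from $-s$ by an element of $\mathcal B$, so it lies in $\mathcal B$. The numbers $d$ and $d\alpha_j$ are atoms of $\rho$. Hence \eqref{coh} holds with $\Delta=\{d\}$, and $W$ is eventually attainable.

Conversely, let $L\in\Lambda(W)$. The measure in \eqref{marg} has a density $u_j(x)\in[0,1]$ on the line $w=w_j$, and
\begin{equation}\label{lines}
 \one_{[0,L[}(x)-\one_{[0,L[}(x-w_1)=\sum_{j=1}^k\bigl(u_j(x-w_j)-u_j(x-w_1)\bigr).
\end{equation}
Sum over $x+d\Z$ and use \eqref{per}. This shows that $s-s(\cdot-L/d)\in\mathcal B$, with functions $F_j$ bounded by $L/d+1$. The elements of $\mathcal B$ that have a representation with a given bound form a convex set, which is weakly compact in $L^2$. If $W$ is eventually attainable, we may thus average over $L$ in an interval of length $d$. Since $s$ has mean zero, we get $s\in\mathcal B$.

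If $s\in\mathcal B$, then $\sum_{n\in E}s(t+n\cdot\alpha)$ telescopes. This gives \eqref{disc} for almost every $t$, and by right-continuity for all $t$.

Finally, assume \eqref{disc}. Decomposition into level sets gives
\[
 \Bigl|\sum_na(n)s(t+n\cdot\alpha)\Bigr|\leq K\sum_n\sum_{j=1}^r|a(n+\mathbf e_j)-a(n)|
\]
for every finitely supported $a:\Z^r\to\R$, where the $\mathbf e_j$ are the unit vectors. For $g\in L^1(\R/\Z)$ take $a(n)=g(t+n\cdot\alpha)\one_{[1,N]^r}(n)$. Integrate over $t$, divide by $N^r$ and let $N\to\infty$ to obtain
\[
 \Bigl|\int_0^1 s(t)g(t)\,dt\Bigr|\leq K\sum_{j=1}^r\|g-g(\cdot+\alpha_j)\|_{L^1}.
\]
By the Hahn--Banach theorem there are $F_j\in L^\infty$ with $\int sg=\sum_j\int F_j\,(g-g(\cdot+\alpha_j))$ for all $g$. This says that $s\in\mathcal B$.
\end{proof}

The next lemma shows that the copulas in question are necessarily irregular, except in cases of resonance.

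\begin{lemma}\label{obst}
Let $X$ and $Y$ be uniform on $[0,L]$ with $Y-X\in\{w_1,\dots,w_k\}$ almost surely. Let $H$ be the group generated by the differences $w_i-w_j$, and assume that $L\notin H$ and $w_1\notin H$. Then $H$ has rank at least three. Moreover, for some $j$ the density of $X$ on the event $\{Y-X=w_j\}$ has no version of bounded variation.
\end{lemma}

\begin{proof}
Identity \eqref{lines} holds, with $u_j$ equal to $L$ times these densities. Its left side has jumps $+1$ at $0$ and $L+w_1$, and $-1$ at $L$ and $w_1$. By assumption, the sum of its jumps over $H$ is positive.

Suppose that all $u_j$ have bounded variation, so that their derivatives $u_j'$ are finite signed measures. The derivative of the right side of \eqref{lines} gives $H$ the mass $\sum_j\bigl(u_j'(H-w_j)-u_j'(H-w_1)\bigr)=0$, a contradiction.

Now suppose that $H$ has rank at most two. It is non-trivial, because $Y-X$ has mean zero and $w_1\notin H$. If $H=d\Z$, then summing \eqref{lines} over $x+d\Z$ annihilates the right side, while the left side keeps a jump at zero. If $H=d\Z+d'\Z$ with $d'/d$ irrational, the same summation yields a step function on $\R/d\Z$ of the form $G(x)-G(x-d')$ with $G$ essentially bounded. Its ergodic sums under rotation by $d'$ are then bounded. By Oren's theorem \cite{oren}, a step function of mean zero has bounded ergodic sums under an irrational rotation only if its jumps add up to zero along every orbit. This fails for the orbit $H/d\Z$.
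\end{proof}

We record a convenient sufficient condition. Let $d_0,d_1,d_2$ be non-zero differences of atoms of $W$ such that, for some $c>0$,
\begin{equation}\label{dio}
 \max\bigl(\|qd_1/d_0\|,\|qd_2/d_0\|\bigr)\geq c\,q^{-2/3}\qquad\text{for all integers }q\geq1 .
\end{equation}
Then $W$ is eventually attainable. Indeed, $\sigma(\xi)$ is at least a constant times $\max_i\|\xi d_i/2\pi\|$. If $q$ is the integer nearest to $\xi|d_0|/2\pi$, then
\[
 \|qd_i/d_0\|\leq\|\xi d_i/2\pi\|+|d_i/d_0|\,\|\xi d_0/2\pi\| .
\]
Thus $\sigma(\xi)\geq c'\xi^{-2/3}$ for large $\xi$, and Theorem \ref{main1}(a) applies. By the Borel--Cantelli lemma, \eqref{dio} holds for almost every pair of ratios.

\begin{corollary}\label{alg}
Let $W$ have mean zero and a finite support $\{w_1<\dots<w_k\}$ consisting of algebraic numbers, and let $H$ be as above. Then $W$ is eventually attainable if and only if $w_1\in H$ or $H$ has rank at least three. Otherwise $\Lambda(W)\subseteq H$.
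\end{corollary}

\begin{proof}
Let $w_1\in H$. Then $k\geq3$, because $w_1<0<w_k$. Also $\gamma\equiv n\cdot\alpha\pmod 1$ for some $n\in\Z^{k-2}$, so telescoping gives $s\in\mathcal B$ in the proof of Theorem \ref{main2}.

If the rank is at least three, choose differences $d_0,d_1,d_2$ which are linearly independent over $\mathbb Q$. By Schmidt's theorem \cite{sch}, for each $\eta>0$ only finitely many $q$ satisfy $\|qd_1/d_0\|\,\|qd_2/d_0\|<q^{-1-\eta}$. This implies \eqref{dio}. The remaining case is covered by Lemma \ref{obst}.
\end{proof}

Corollary \ref{alg} and Lemma \ref{obst} prove the claims about the two examples in the introduction, since $w_1\notin H$ in both. For the support $\{0,1,\sqrt2\}$, the bound $\|q\sqrt2\|\geq c/q$ gives $\xi\sigma(\xi)\geq c'>0$ for large $\xi$. So this weaker hypothesis does not suffice in Theorem \ref{main1}(a).

\section{Applications}

We now return to the extremal problem \eqref{max} and then describe the size of the set of attainable laws.

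\subsection{Uniform Distribution Theory}

The number $m(\varphi)$ is the largest possible value of
\[
 \limsup_{N\to\infty}\frac1N\sum_{n=1}^N\varphi(x_n+y_n),
\]
where $(x_n)$ and $(y_n)$ are uniformly distributed in $[0,1]$. Indeed, every limit of the empirical measures of $(x_n,y_n)$ is a copula, and every copula is obtained by independent sampling. For convex $\psi$ we have $2\psi(x+y)\leq\psi(2x)+\psi(2y)$. This gives the convex order bound
\[
 m(\varphi)\leq\overline m(\varphi):=\inf\Bigl\{\int_0^1\psi(2x)\,dx:\ \psi\text{ convex on }[0,2],\ \psi\geq\varphi\Bigr\}.
\]
For smooth $\varphi$, a shuffle can be optimal only if this bound is sharp.

\begin{proposition}\label{shuf}
If $\varphi\in C^2[0,2]$ and a shuffle of $M$ attains $m(\varphi)$, then $m(\varphi)=\overline m(\varphi)$.
\end{proposition}

\begin{proof}
By Kantorovich duality \cite[Theorem 5.10]{vil} there are functions $v_1,v_2$ on $[0,1]$ with
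\[
 v_1(x)=\max_y\bigl(\varphi(x+y)-v_2(y)\bigr),\qquad v_2(y)=\max_x\bigl(\varphi(x+y)-v_1(x)\bigr)
\]
and $\int v_1+\int v_2=m(\varphi)$. Put $v=(v_1+v_2)/2$. Then $v$ is Lipschitz, and $v(x)+cx^2$ is convex for large $c$. Moreover $v(x)+v(y)\geq\varphi(x+y)$, with equality on the support of every maximizer. At points of that support, $v'(x)=\varphi'(x+y)$ whenever $0<x<1$ and $v'(x)$ exists.

On a piece $y=a-x$ of the optimal shuffle, $v$ is therefore affine. On a piece $y=x+a$ we have $v'(x)=\varphi'(2x+a)$, and any two points $x,x'$ of the piece satisfy
\[
 \varphi(2x+a)+\varphi(2x'+a)=v(x)+v(x'+a)+v(x')+v(x+a)\geq2\varphi(x+x'+a).
\]
So $\varphi(2x+a)$ is convex on the piece, and hence so is $v$. At the finitely many break points $v'$ can only jump upwards. Thus $v$ is convex on $[0,1]$. The function $\psi(s)=2v(s/2)$ is then a convex majorant of $\varphi$ with $\int_0^1\psi(2x)\,dx=m(\varphi)$.
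\end{proof}

For $k\geq2$ let $\Omega_k$ be the set of $S=(s_1,\dots,s_k)$ with $1/2<s_1<\dots<s_k<3/2$ and $s_1<1<s_k$. Put
\[
 \varphi_S(s)=-\prod_{j=1}^k(s-s_j)^2,\qquad Z_k=\{S\in\Omega_k:\ m(\varphi_S)=0\}.
\]
Thus $S\in Z_k$ if and only if there are uniformly distributed sequences with $x_n+y_n\in\{s_1,\dots,s_k\}$ for all $n$.

\begin{theorem}\label{poly}
\begin{enumerate}
\item[(a)] The set $Z_k$ is closed and nowhere dense in $\Omega_k$. It is a null set for $k\leq3$ and has positive Lebesgue measure for $k\geq4$.
\item[(b)] Let $S\in\Omega_k$, and let $1,s_1,\dots,s_k$ be linearly independent over $\mathbb Q$. Then no shuffle of $M$ attains $m(\varphi_S)$. If moreover $S\in Z_k$, then every maximizer is concentrated on the lines $x+y=s_j$, and on at least one of them its density has no version of bounded variation.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Lemma \ref{obst} with $L=1$ and $w_j=s_j-1$.

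(a) The set $Z_k$ is closed since $m$ is continuous in the supremum norm. Consider the vectors $S$ whose entries lie in a progression $s_1+h\Z$ with $1\notin h\Z$ and $s_1-1\notin h\Z$. They are dense in $\Omega_k$, and by the lemma none of them belongs to $Z_k$.

If $k\leq3$, then every $S\in Z_k$ satisfies $1\in H$ or $s_1-1\in H$. Hence $Z_k$ lies in countably many hyperplanes.

Let $k\geq4$. For almost every $S\in\Omega_k$, the differences $s_2-s_1$, $s_3-s_1$, $s_4-s_1$ satisfy \eqref{dio}. Give the points $s_j-1$ positive weights with mean zero. The resulting variable is eventually attainable, so $(1+(s_j-1)/n)_j\in Z_k$ for all large integers $n$. Thus countably many dilates of $Z_k$ cover almost all of $\Omega_k$, and $Z_k$ is not null.

(b) Here $1\notin H$ and $s_1-1\notin H$. If $S\in Z_k$, then every maximizer is concentrated on the lines, and the lemma gives unbounded variation. This excludes shuffles, whose densities on the lines would be step functions.

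If $S\notin Z_k$, then $m(\varphi_S)<0$. A convex majorant $\psi$ of $\varphi_S$ is non-negative at $s_1$ and $s_k$. Choose $p\in\,]0,1[$ with $ps_1+(1-p)s_k=1$. By convexity,
\[
 \int_0^1\psi(2x)\,dx\geq\frac{\psi(1/2)+\psi(3/2)}2\geq p\,\psi(s_1)+(1-p)\,\psi(s_k)\geq0 .
\]
So $m(\varphi_S)<\overline m(\varphi_S)$, and Proposition \ref{shuf} excludes shuffles.
\end{proof}

For $k=4$ we obtain polynomials of degree eight, with root vectors in a set of positive measure, all of whose maximizers have a density of unbounded variation. The assignment approximations of \cite{hi} converge to the correct value for these polynomials, but none of the shuffles they produce is optimal. Since $Z_4$ is nowhere dense, knowing the roots to finite precision can never confirm that $m(\varphi_S)=0$.

Shuffles already fail in degree four, and they do so stably. For $k=2$ and $S$ as in (b) we have $m(\varphi_S)<\overline m(\varphi_S)$. Both sides are continuous in the supremum norm, so no $C^2$ function sufficiently close to $\varphi_S$ has an optimal shuffle.

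\subsection{Aggregation of Two Risks}

Let $\mathcal P_k$ be the set of laws with mean one whose support is given by a vector in $\Omega_k$. Parametrized by atoms and weights, it is a manifold of dimension $2k-2$. By the last displayed inequality, all these laws satisfy the convex order condition, which for three or more summands is the only restriction.

\begin{corollary}
For every $k\geq2$ the attainable laws are nowhere dense in $\mathcal P_k$. They form a null set for $k\leq3$ and a set of positive measure for $k\geq4$. If $k\geq4$, then for almost every law in $\mathcal P_k$ all sufficiently strong contractions towards its mean are attainable.
\end{corollary}

\begin{proof}
The projection $\mathcal P_k\to\Omega_k$ is a submersion, and it maps attainable laws into $Z_k$. So nowhere density and the case $k\leq3$ follow from Theorem \ref{poly}(a). The last assertion holds because \eqref{dio} is satisfied almost everywhere. It implies positive measure by the dilation argument used above.
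\end{proof}

For continuous laws the critical rate becomes a critical H\"older exponent.

\begin{corollary}
If the distribution function of $W$ is H\"older continuous with an exponent $\beta>1/2$, then $W$ is eventually attainable. For every $0<\beta<1/2$ there is a bounded symmetric $W$ with a $\beta$-H\"older distribution function such that $\Lambda(W)$ is a null set.
\end{corollary}

\begin{proof}
Given $\xi\geq1$, choose $w'$ with $\E|e^{i\xi W}-e^{i\xi w'}|\leq\sigma(\xi)$. By Markov's inequality, with probability at least $1/2$ the variable $W$ lies within $\pi\sigma(\xi)/\xi$ of $w'+(2\pi/\xi)\Z$. Only $O(\xi)$ points of this progression are relevant, so $1/2\leq K\xi(\sigma(\xi)/\xi)^\beta$ for a constant $K$. Hence $\xi\sigma(\xi)\geq c\,\xi^{2-1/\beta}$, and Theorem \ref{main1}(a) applies if $\beta>1/2$.

Now let $\beta<1/2$ and fix $2<a<1/\beta$. Let $I$ be the set of positive integers outside $\bigcup_j\,]n_j,an_j]$. If the integers $n_j$ grow fast enough, then $n_j\in I$ and $\#(I\cap[1,n])\geq\beta n-O(1)$. Put $W=\sum_{n\in I}\epsilon_n2^{-n}$ with independent fair signs $\epsilon_n$. An interval of length $2^{-n}$ has probability $O(2^{-\#(I\cap[1,n])})$, so the distribution function is $\beta$-H\"older.

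The number $2^{n_j}W$ is an odd integer up to an error $O(2^{(1-a)n_j})$. For $\xi_j=\pi2^{n_j}$ we thus get $\hat\mu(\xi_j)\to-1$ and $\xi_j\sigma(\xi_j)\to0$. By Theorem \ref{main1}(b), $W$ is not eventually attainable, so $\Lambda(W)$ is null.
\end{proof}

For instance, every sufficiently small copy of the Cantor distribution centred at one is the law of a sum of two standard uniform random variables, because $\log2/\log3>1/2$.

\section{Conclusions}

For concentrated laws, attainability by two uniform summands is a question of Diophantine approximation. We have determined the critical rate up to a logarithmic factor, and we have given an exact criterion for finitely many atoms. As a consequence, extremal copulas need not be shuffles, or even have densities of bounded variation along their supporting lines, when the integrand is a polynomial in $x+y$.

We have not determined the whole set $\Lambda(W)$, and our proof gives no explicit value from which on it contains every $L$. It also remains open which growth of $\xi\sigma(\xi)$ is exactly needed in Theorem \ref{main1}(a), and whether the copulas found here can be replaced by shuffles with countably many pieces.

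\end{document}
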